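# A Short Convergence Proof for the Two-Step Inertial CQ Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the theorem of Adamu, Ogwo, Okeke and Zinsou that the two-step inertial CQ method with self-adaptive step size converges on every consistent split feasibility problem in Euclidean spaces. The proof tests the projection inequality at one suitable point and sums the result. It applies to all constant parameters with $\delta\le0\le\theta$, $q:=\theta-\delta<1$ and $0<\sigma<4(1-q)^2/(1-q+2q^2)$, a region strictly larger than the original one. It also avoids an estimate in the original proof that can fail when the extrapolated point leaves the constraint set. For equal starting points, an $O(1/t)$ bound on the smallest squared residual follows. The originally stated constant is recovered when the starting point lies in the constraint set, and an example shows that it can fail otherwise.

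**MSC:** 47H05, 47J25, 65K05, 90C25

**Keywords:** Split feasibility problems; two-step inertia; CQ methods; global convergence

## 1. Introduction

Let $\mathcal C\subseteq\mathbb R^k$ and $\mathcal Q\subseteq\mathbb R^m$ be nonempty closed convex sets and let $A:\mathbb R^k\to\mathbb R^m$ be linear. The split feasibility problem (SFP) of Censor and Elfving [6] asks for a point

$$\hat x\in\mathcal C\quad\text{with}\quad A\hat x\in\mathcal Q. \tag{1.1}$$

Its solution set is written $\Omega$. Byrne's CQ algorithm [5] solves (1.1) by projected gradient steps for the function

$$F(x):=\tfrac12\|(I-P_{\mathcal Q})Ax\|^2,\qquad \nabla F(x)=A^T(I-P_{\mathcal Q})Ax. \tag{1.2}$$

Its admissible step sizes depend on $\|A\|$. López et al. [10] removed this dependence by taking steps of size $\sigma F/\|\nabla F\|^2$.

Inertial extrapolation originates with Polyak [14] and was brought to proximal methods by Alvarez and Attouch [2]. Iyiola and Shehu [8] analysed the proximal point algorithm with the two-step extrapolation

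$$w_t=x_t+\theta(x_t-x_{t-1})+\delta(x_{t-1}-x_{t-2}),\qquad \delta\le0\le\theta .$$

Adamu et al. [1] combined this extrapolation with the step size of [10]. Their main result [1, Theorem 4.2] states that the resulting method, Algorithm 1 below, converges to a point of $\Omega$ whenever $\Omega\neq\emptyset$ and the parameters lie in an explicit region. Related two-step schemes are studied in [12, 13].

**Remark 1.1.** The proof in [1] follows the pattern of [8]. It expands $\|w_t-p\|^2$ and $\|x_{t+1}-w_t\|^2$ for $p\in\Omega$, builds two successive Lyapunov sequences, checks several sign conditions, and compares two cluster points. Its starting point is the estimate [1, (4.4)],

$$\|x_{t+1}-p\|^2\le\|w_t-p\|^2-\frac{4-\sigma}{\sigma}\|x_{t+1}-w_t\|^2. \tag{1.3}$$

The derivation of (1.3) needs $w_t\in\mathcal C$, and without this the estimate can be false (Example 5.1).

For one-step inertia, Maulén et al. [11] gave a concise analysis of Krasnoselskii–Mann iterations of quasi-nonexpansive maps.

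**Remark 1.2.** Estimate (1.3) becomes true if its constant is replaced by $(4-\sigma)/4$; this is (4.2) below with $\lambda=1$. With that constant and $\delta=0$, condition (18) of [11] reads $\theta(1+\theta)<(1-\sigma/4)(1-\theta)^2$, which forces $\theta<1/3$. The theorem of [1] allows $\theta$ arbitrarily close to $1/2$, so this direct repair does not recover it.

We use instead the fact that $x_t$ lies in $\mathcal C$ even when $w_t$ does not. The contributions are as follows.

- We give a short, self-contained proof of [1, Theorem 4.2], for arbitrary starting points and on a larger parameter region.
- For equal starting points in $\mathcal C$, we deduce the rate of [1, Theorem 4.3] with a smaller constant. For equal starting points outside $\mathcal C$, we show that the stated constant can fail and supply a valid one.

Several ingredients are borrowed. Testing at a convex combination of the current iterate and a solution is familiar from accelerated gradient methods [4, 7]. The quantity $H_t$ below appears in [1, 8], and the recursion that gives boundedness is that of [2]. Estimating whole sums rather than single steps is in the spirit of [9], and the last step of the convergence proof is the usual quasi-Fejér argument.

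Section 2 contains the two standard facts that we need, and Section 3 states the method. Convergence and the rate are proved in Section 4. Section 5 gives the example, and Section 6 concludes.

## 2. Preliminaries

**Lemma 2.1** ([3, Theorem 3.16 and Proposition 4.16]). *The metric projection $P_{\mathcal K}$ onto a nonempty closed convex subset $\mathcal K$ of a Euclidean space is continuous, and*

$$\langle P_{\mathcal K}z-z,\ P_{\mathcal K}z-y\rangle\le0\qquad\text{for all } z \text{ and all } y\in\mathcal K.$$

In particular, the maps $F$ and $\nabla F$ in (1.2) are continuous.

**Lemma 2.2.** *For $x\in\mathbb R^k$ and $p\in\Omega$, we have $\langle\nabla F(x),x-p\rangle\ge2F(x)$.*

*Proof.* Let $r=Ax-P_{\mathcal Q}Ax$. Since $Ap\in\mathcal Q$, Lemma 2.1 gives

$$\langle\nabla F(x),x-p\rangle=\|r\|^2+\langle r,P_{\mathcal Q}Ax-Ap\rangle\ge\|r\|^2=2F(x).\qquad∎$$

## 3. The Method

**Assumption 3.1.** *The constants $\sigma,\theta,\delta$ satisfy:*

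(a) *$\sigma>0$, $\ \delta\le0\le\theta$ and $q:=\theta-\delta<1$;*

(b) *$\kappa:=\dfrac4\sigma(1-q)^2-(1-q+2q^2)>0$.*

Since $(1-q)^2\le1-q+2q^2$, these conditions imply $\sigma<4$.

**Remark 3.2.** The hypotheses of [1] imply Assumption 3.1. Indeed, [1, Assumption 3.1] includes $0<\sigma<2$, $\theta\ge0$ and

$$\frac{(8-\sigma)\theta-(4-\sigma)}{8-\sigma+8\theta}<\delta\le0 .$$

The strict inequality says exactly that the constant $a_2$ of [1], which is given by

$$\sigma a_2=4-\sigma-(8-\sigma)q-8\theta|\delta|,$$

is positive. Hence $q<1$, and

$$\sigma\kappa=4-\sigma-(8-\sigma)q+2(2-\sigma)q^2\ge\sigma a_2>0. \tag{3.1}$$

The new region is strictly larger, since it admits every $q<1$ when $\sigma$ is small and every $\sigma\in(0,4)$ when $q$ is small.

**Algorithm 1. Two-step inertial CQ method** ([1, Algorithm 3], with indices shifted)

**Initialization:** Take any $x_{-2},x_{-1},x_0\in\mathbb R^k$ and put $t=0$.

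**Step 1:** Form $w_t=x_t+\theta(x_t-x_{t-1})+\delta(x_{t-1}-x_{t-2})$.

**Step 2:** Form $x_{t+1}=P_{\mathcal C}(w_t-\eta_t\nabla F(w_t))$, where

$$\eta_t=\begin{cases}\dfrac{\sigma F(w_t)}{\|\nabla F(w_t)\|^2},&\nabla F(w_t)\ne0,\\[2mm]0,&\nabla F(w_t)=0.\end{cases}$$

Increase $t$ by one and return to **Step 1**.

## 4. Convergence Analysis

Throughout this section,

$$s:=\frac\sigma4\in(0,1),\qquad \lambda:=q+\frac{1-q}{s}>1,$$

$$d_t:=x_t-x_{t-1},\qquad v_t:=w_t-x_t=\theta d_t+\delta d_{t-1}.$$

For a given $p\in\Omega$, we write

$$h_t:=\|x_t-p\|^2,\qquad H_t:=h_t-\theta h_{t-1}-\delta h_{t-2}.$$

Every $x_t$ with $t\ge1$ lies in $\mathcal C$. In Lemma 4.1 and Theorem 4.2 we may therefore shift the index by one and assume that $x_t\in\mathcal C$ for all $t\ge0$.

**Lemma 4.1.** *Let $\Omega\ne\emptyset$ and let Assumption 3.1 hold. Then the iterates of Algorithm 1 are bounded and $\sum_t\|d_t\|^2<\infty$.*

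*Proof.* Fix $p\in\Omega$ and put $g_t=\eta_t\nabla F(w_t)$. By Lemma 2.2 and the choice of $\eta_t$,

$$2\langle g_t,w_t-p\rangle\ge4\eta_tF(w_t)=\tfrac1s\|g_t\|^2 .$$

Since $x_{t+1}-w_t=d_{t+1}-v_t$, Lemma 2.1 gives

$$\langle d_{t+1}-v_t+g_t,\ x_{t+1}-y\rangle\le0\qquad\text{for all }y\in\mathcal C. \tag{4.1}$$

Take $y=(1-\frac1\lambda)x_t+\frac1\lambda p\in\mathcal C$. Then

$$\lambda(x_{t+1}-y)=x_t-p+\lambda d_{t+1}=(w_t-p)+(\lambda d_{t+1}-v_t),$$

and so, completing the square in the last step,

$$\begin{aligned}2\langle d_{t+1}-v_t,\ x_t-p+\lambda d_{t+1}\rangle&\le-\tfrac1s\|g_t\|^2-2\langle g_t,\lambda d_{t+1}-v_t\rangle\\&\le s\|\lambda d_{t+1}-v_t\|^2.\end{aligned} \tag{4.2}$$

Next, write $d_{t+1}-v_t=(x_{t+1}-x_t)+q(x_{t-1}-x_t)+\delta(x_{t-2}-x_t)$. Applying $2\langle x_j-x_t,x_t-p\rangle=h_j-h_t-\|x_j-x_t\|^2$ to each of the three terms gives

$$2\langle d_{t+1}-v_t,\ x_t-p\rangle=H_{t+1}-H_t-\|d_{t+1}\|^2-q\|d_t\|^2-\delta\|x_{t-2}-x_t\|^2 .$$

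We insert this into (4.2) and use $\delta\le0$ to obtain

$$H_{t+1}-H_t\le R_t, \tag{4.3}$$

where

$$R_t:=(1-2\lambda+s\lambda^2)\|d_{t+1}\|^2+q\|d_t\|^2+2\lambda(1-s)\langle v_t,d_{t+1}\rangle+s\|v_t\|^2 .$$

Now let $n\ge1$ and $S_n:=\sum_{t=-1}^n\|d_t\|^2$, with $S_0$ defined in the same way. For sums over $0\le t<n$, the triangle and Cauchy–Schwarz inequalities in $\ell^2$ give

$$\sum\|v_t\|^2\le q^2S_n,\qquad \sum\langle v_t,d_{t+1}\rangle\le qS_n .$$

Also $\sum\|d_t\|^2\le S_n$ and $\sum\|d_{t+1}\|^2=S_n-S_0$. Hence

$$\sum_{t=0}^{n-1}R_t\le2\lambda S_0+\big[1+q-2\lambda(1-q)+s(\lambda-q)^2\big]S_n=2\lambda S_0-\kappa S_n. \tag{4.4}$$

The equality follows by substituting $\lambda=q+(1-q)/s$, which is the value that minimizes the bracket. From (4.3), (4.4) and $\delta\le0$,

$$h_n-\theta h_{n-1}+\kappa S_n\le H_n+\kappa S_n\le M:=H_0+2\lambda S_0. \tag{4.5}$$

Thus $h_n\le\theta h_{n-1}+M$ with $0\le\theta<1$, so $\{h_n\}$ is bounded. Since $\kappa>0$, (4.5) then shows that $\{S_n\}$ is bounded. ∎

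**Theorem 4.2.** *Let $\Omega\ne\emptyset$ and let Assumption 3.1 hold. Then, for any starting points, the iterates of Algorithm 1 converge to a point of $\Omega$. In particular, this holds under the hypotheses of [1, Theorem 4.2].*

*Proof.* By Lemma 4.1, some subsequence $\{x_{t_j}\}$ converges to a point $u\in\mathcal C$, and $d_t\to0$. Hence $x_{t_j+1}$, $x_{t_j-1}$, $x_{t_j-2}$ and $w_{t_j}$ also tend to $u$.

Suppose that $F(u)>0$, and let $p\in\Omega$. By Lemma 2.2, $\langle\nabla F(u),u-p\rangle>0$. In particular $\nabla F(u)\ne0$, so $\eta_{t_j}$ tends to some $\eta>0$. Passing to the limit in (4.1) with $y=p$ gives $\eta\langle\nabla F(u),u-p\rangle\le0$, a contradiction. Thus $F(u)=0$ and $u\in\Omega$.

Now take $p=u$, so that $H_{t_j}\to0$. Lemma 4.1 gives $\sum_t|R_t|<\infty$, and therefore (4.3) yields

$$\limsup_{n\to\infty}H_n\le H_{t_j}+\sum_{t\ge t_j}|R_t|\longrightarrow0\qquad(j\to\infty).$$

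Since $h_n\le\theta h_{n-1}+H_n$, the finite number $L=\limsup_n h_n$ satisfies $L\le\theta L$. So $L=0$, that is, $x_n\to u$. The last assertion follows from Remark 3.2. ∎

The rate can be read off from (4.5).

**Theorem 4.3.** *Let $p\in\Omega$, let Assumption 3.1 hold, and start Algorithm 1 from $x_0=x_{-1}=x_{-2}$. Put $c=1$ if $x_0\in\mathcal C$, and $c=4/\sigma$ otherwise. Then, for $t\ge2$,*

$$\min_{0\le j\le t-2}\|x_{j+1}-w_j\|^2\le\frac{(1+q)^2}{\kappa}\cdot\frac{(c-\theta-\delta)\|x_0-p\|^2}{t-1}. \tag{4.6}$$

*Proof.* Here $S_0=0$ and $H_0=(1-\theta-\delta)h_0$. If $x_0\in\mathcal C$, then (4.5) gives

$$H_n+\kappa S_n\le(c-\theta-\delta)h_0. \tag{4.7}$$

If $x_0\notin\mathcal C$, then (4.4) still holds, and so does (4.3) for $t\ge1$. At $t=0$, the derivation of (4.3) is valid with $1$ in place of $\lambda$, because then $y=p$. As $d_0=v_0=0$, it gives $h_1-h_0\le(s-1)\|d_1\|^2$. Moreover $(s-1)\|d_1\|^2\le sR_0$, because $(s\lambda-1)^2\ge0$. Hence

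$$H_1-H_0-R_0=h_1-h_0-R_0\le\big(\tfrac1s-1\big)(h_0-h_1)\le(c-1)h_0,$$

and summation gives (4.7) again.

By Theorem 4.2, $x_n$ tends to some $u$, so $H_n\to(1-\theta-\delta)\|u-p\|^2\ge0$. The triangle inequality in $\ell^2$ and (4.7) now give

$$\sum_{j\ge0}\|x_{j+1}-w_j\|^2\le(1+q)^2\lim_{n\to\infty}S_n\le\frac{(1+q)^2}{\kappa}(c-\theta-\delta)h_0,$$

which implies (4.6). ∎

**Remark 4.4.** The bound stated in [1, Theorem 4.3] is (4.6) with $c=1$ and with $3(1+\theta^2+\delta^2)/a_2$ in place of $(1+q)^2/\kappa$. Under the hypotheses of [1], we have $\kappa\ge a_2$ by (3.1), and $(1+q)^2<3(1+\theta^2+\delta^2)$ by the Cauchy–Schwarz inequality. So that bound follows whenever $x_0\in\mathcal C$.

## 5. Numerical Illustration

**Example 5.1.** Let $k=m=1$, $A=I$, $\mathcal C=[0,\infty)$, $\mathcal Q=\{0\}$, $\sigma=\frac12$ and $\delta=0$. Then $\Omega=\{0\}$, and Algorithm 1 reads $x_{t+1}=\max\{\frac34w_t,0\}$. Both cases below satisfy [1, Assumption 3.1].

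*Case 1.* Let $\theta=\frac14$, $x_{-2}=x_{-1}=4$ and $x_0=0$. Then $w_0=-1$ and $x_1=0$, so (1.3) would assert that $0\le1-7$.

*Case 2.* Let $\theta=0$ and $x_{-2}=x_{-1}=x_0=-1$. Then $|x_1-w_0|^2=1$ and $a_2=7$, so the bound of [1, Theorem 4.3] with $t=2$ would assert that $1\le\frac37$.

**Discussion of Results.** Case 1 shows that (1.3) can fail even when all starting points lie in $\mathcal C$. The cause is the inequality $\|x_{t+1}-w_t\|\le\eta_t\|\nabla F(w_t)\|$ in [1, (4.2)], which here reads $1\le\frac14$. Case 2 shows that the condition $x_0\in\mathcal C$ in Remark 4.4 cannot be omitted. By Theorem 4.2, the convergence statement of [1] is nevertheless true in full.

## 6. Conclusion

We proved convergence of the two-step inertial CQ method for consistent problems in Euclidean spaces under Assumption 3.1, which is weaker than the hypotheses of [1]. One choice of test point and one summation replace the two Lyapunov sequences, their sign conditions and the comparison of cluster points. For $\delta=0$, the condition $\kappa>0$ is exactly what [11, (18)] requires, with relaxation parameter $\sigma/4$, when there is no projection onto $\mathcal C$. The argument relies on $x_t\in\mathcal C$, and we make no claim about the separate multiple-set algorithm of [1, Section 5.1].

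## References

[1] A. Adamu, G.N. Ogwo, C.C. Okeke, B. Zinsou, A two-step inertial CQ method for split feasibility problems with applications, Bangmod International Journal of Mathematical and Computational Science, 11 (2025) 23–50.

[2] F. Alvarez, H. Attouch, An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping, Set-Valued Analysis, 9 (2001) 3–11.

[3] H.H. Bauschke, P.L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd ed., Springer, 2017.

[4] A. Beck, M. Teboulle, A fast iterative shrinkage-thresholding algorithm for linear inverse problems, SIAM Journal on Imaging Sciences, 2 (2009) 183–202.

[5] C. Byrne, Iterative oblique projection onto convex sets and the split feasibility problem, Inverse Problems, 18 (2002) 441–453.

[6] Y. Censor, T. Elfving, A multiprojection algorithm using Bregman projections in a product space, Numerical Algorithms, 8 (1994) 221–239.

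[7] A. Chambolle, C. Dossal, On the convergence of the iterates of the "fast iterative shrinkage/thresholding algorithm", Journal of Optimization Theory and Applications, 166 (2015) 968–982.

[8] O.S. Iyiola, Y. Shehu, Convergence results of two-step inertial proximal point algorithm, arXiv:2207.09668 (2022).

[9] L. Lessard, B. Recht, A. Packard, Analysis and design of optimization algorithms via integral quadratic constraints, SIAM Journal on Optimization, 26 (2016) 57–95.

[10] G. López, V. Martín-Márquez, F. Wang, H.K. Xu, Solving the split feasibility problem without prior knowledge of matrix norms, Inverse Problems, 28 (2012), Article ID 085004.

[11] J.J. Maulén, I. Fierro, J. Peypouquet, Inertial Krasnoselskii–Mann iterations, arXiv:2210.03791 (version of August 2023).

[12] C.C. Okeke, A. Adamu, K.O. Okorie, Strong convergence theorem involving two-step inertial technique without on-line rule for split feasibility problem, Journal of Nonlinear Modeling and Analysis, 7(4) (2025) 1307–1331.

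[13] J.-W. Peng, J.-J. Luo, A. Adamu, A two-step inertial method with a new step-size rule for variational inequalities in Hilbert spaces, arXiv:2601.10370 (2026).

[14] B.T. Polyak, Some methods of speeding up the convergence of iteration methods, USSR Computational Mathematics and Mathematical Physics, 4(5) (1964) 1–17.
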